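\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}

\title{Sunflowers and the Depth of\\ Zero-Suppressed Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-suppressed decision tree accepts an input only after reading all
of its ones. Such a tree must be deep if some accepted input has many
ones, or if the accepted inputs contain a sunflower with many petals.
We ask how much depth can be needed when the accepted inputs have at most
$r$ ones and their sunflowers have at most $\sigma$ petals.
The argument of Erd\H{o}s and Rado gives depth $r^2\sigma$, and a simple
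function needs depth $r\sigma$. We prove that depth $5r\sigma$ is enough
if $\sigma$ is sufficiently large in terms of $r$. Some such condition is
necessary, since depth $\Omega(r\log r)$ can be needed for $\sigma=2$.
For randomized trees we prove the bound
$O(r\sigma\log^3 r+r^7\log^2 r)$ for all $r\ge2$ and $\sigma\ge1$, which
is optimal up to a factor $O(\log^3 r)$ when $\sigma\ge r^6$.
\end{abstract}

\section{Introduction}

Minato's zero-suppressed binary decision diagrams~\cite{Min93} represent
families of sets under the convention that an untested variable must be~0.
Morizumi~\cite{Mor16} carried this convention over to decision trees and
defined the zero-suppressed decision tree complexity $Z(f)$.
He observed that it is incomparable with the ordinary decision tree
complexity: either one can be $0$ while the other is $n$.
The ordinary complexity is explained, up to a polynomial, by block
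sensitivity (see~\cite{BW02}). In this paper, we ask what takes the place
of block sensitivity under zero-suppression, and what the best relation is.

We identify an input with the set of its ones. There are two obstacles to
a shallow tree. One is a large accepted set. The other is a large
sunflower of accepted sets, that is, many sets which share a core and are
disjoint outside it. Suppose that the accepted sets have at most $r$
elements and that their sunflowers have at most $\sigma$ petals.
Reading all petals of a largest sunflower around the ones found so far
reveals another one. This is the argument of Erd\H{o}s and
Rado~\cite{ER60}. It pays up to $r\sigma$ reads for each one, and gives
$Z(f)\le r^2\sigma$. On the other hand, the function which asks for exactly
one 1 in each of $r$ blocks of length $\sigma$ has $Z(f)=r\sigma$.
Our question is the following: Is the worst-case price of a one about
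$r\sigma$, or only about $\sigma$?

We prove three results.
Firstly, $Z(f)\le5r\sigma$ whenever $\sigma$ is sufficiently large in terms
of $r$ (Theorem~\ref{thm:det}). In this range the largest possible depth
is thus determined within a factor of~5. The threshold given by our proof
is doubly exponential in a polynomial of $r$.
Secondly, a polynomial threshold suffices for randomized trees if we allow
logarithmic factors. Their depth is $O(r\sigma\log^3r+r^7\log^2r)$
(Theorem~\ref{thm:rand}), while depth $r\sigma/5$ can be necessary.
Thirdly, the bound $Z(f)=O(r\sigma)$ is false without a condition on
$\sigma$, since $Z(f)$ can be $\Omega(r\log r)$ for $\sigma=2$
(Theorem~\ref{thm:maj}).

The closest earlier results bound the number of sets in a family without
large sunflowers. For $r$-element sets this number is at most
$(O(\sigma\log r))^r$~\cite{ALWZ21,BCW21}, and at most $(1+o(1))\sigma^r$
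for fixed $r$ and large $\sigma$~\cite{KRT99}. A tree of depth $d$ accepts
at most $\binom dr\le(ed/r)^r$ such sets, so a bound on the depth implies a
bound of this kind. We do not improve the counting bounds. Our point is
that the members of the family can also be found by reading few variables.
This search problem is exact learning with membership queries, where the
learner must in addition read the ones. The general upper bound for exact
learning~\cite{Heg95}, combined with the counting bounds, still gives only
$O(r^2\sigma)$ for $\sigma\ge r$, and we know of no better earlier bound in
that range. See~\cite{AGM26} for recent work on the relations between the
query models of exact learning. The parameter $\sigma$ resembles the
monotone block sensitivity used in~\cite{KLMY21}.

Both upper bounds construct a large sunflower from the failure of a search.
For deterministic trees, the petals are built by the players of a game, and
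the tree is read off from a Nash equilibrium~\cite{Nas51}. One player has
little influence on the others, as in Lipschitz games~\cite{AS13}, and we
prove this by Marton's coupling method~\cite{Mar96}. For randomized trees,
the petals are built by a weighted form of random greedy
packing~\cite{Rod85,Spe95}. The search reuses one random sample many times.
That differential privacy permits such reuse is an idea of Dwork et
al.~\cite{DFH15}. We use the exponential mechanism~\cite{MT07} and adapt
its analysis for set cover by Gupta et al.~\cite{GLMRT10}.

\section{Preliminaries}

For $f:\{0,1\}^n\to\{0,1\}$, let $\F$ be the family of sets
$\{i:x_i=1\}$ with $f(x)=1$.
Following~\cite{Mor16}, a {\em zero-suppressed decision tree} is a decision
tree which accepts a set $S$ iff the path of $S$ ends in a leaf labeled 1
and reads every element of $S$. The least depth of such a tree for $f$ is
$Z(f)$. We write $Z_R(f)$ for the least $d$ such that some distribution on
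zero-suppressed decision trees of depth at most $d$ gives the value $f(x)$
with probability at least $2/3$, for every $x$.

A {\em search} reads variables adaptively. It has {\em found} the input $S$
when it has read all elements of $S$. It need not know that this has
happened.

\begin{lemma}\label{lem:search}
\begin{enumerate}
\item[(a)] $Z(f)\le d$ iff some search finds every $S\in\F$ within $d$ reads.
\item[(b)] $Z_R(f)\le d$ if, for every distribution of $S$ on $\F$, some
randomized search finds $S$ within $d$ reads with probability at least $2/3$.
\item[(c)] A zero-suppressed decision tree of depth at most $d$ accepts at
most $\binom dj$ sets of size $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stop a search after $d$ reads, and label a leaf by 1 iff the ones read on
its path form a member of $\F$. This tree accepts exactly those members of
$\F$ which the search has found. Conversely, a tree finds every set which
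it accepts. This proves (a), and (b) follows by the minimax theorem.
For (c), an accepted set is determined by the positions of the answers 1
on its path.
\end{proof}

We write $\log$ for the binary logarithm. Entropy and relative entropy use
the natural logarithm. We use Pinsker's inequality
$\mathrm{KL}(\mu\|\nu)\ge2\,\mathrm{TV}(\mu,\nu)^2$, where $\mathrm{TV}$ is
the total variation distance. We also use the maximal inequality
$\Pr[\sup_tY_t\ge a]\le\Ex Y_0/a$ for a nonnegative supermartingale $Y_t$.

\section{Sunflowers and Depth}

In this section, we define the two parameters and give the lower bounds.

\subsection{Definitions}

Let $r(f)$ be the largest size of a member of $\F$. The {\em link} of a set
$C$ is
\[
 \F_C=\{S\setminus C: S\in\F,\ C\subsetneq S\}.
\]
Pairwise disjoint members of $\F_C$ are the {\em petals} of a
{\em sunflower} with {\em core} $C$. Let $\sigma(f)$ be the largest number
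of petals, over all cores. Both parameters are 0 if $\F$ is empty.

\begin{proposition}\label{prop:basic}
$\max\{r(f),\sigma(f)\}\le Z(f)\le r(f)^2\sigma(f)$.
\end{proposition}

\begin{proof}
Clearly $Z(f)\ge r(f)$. Given a sunflower with core $C$, consider the path
of the input $C$. If it reads no element of a petal $E$, then $C\cup E$
follows the same path and is rejected. Hence $Z(f)\ge\sigma(f)$.

For the upper bound, let $C$ be the set of ones read so far, and read the
union of a largest family of disjoint members of $\F_C$. This takes at most
$r(f)\sigma(f)$ reads. If the input $S\in\F$ is not $C$, then
$S\setminus C$ meets this union. Thus $r(f)$ repetitions find $S$.
\end{proof}

\subsection{Gaps}

\begin{theorem}\label{thm:prod}
For all $r,\sigma\ge1$, there is a Boolean function $f$ with $r(f)=r$,
$\sigma(f)=\sigma$, $Z(f)=r\sigma$, and $Z_R(f)\ge r\sigma/5$.
\end{theorem}

\begin{proof}
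Take $r$ blocks of $\sigma$ variables, and accept the sets with exactly one
element in each block. The core of a sunflower misses some block, and each
petal has an element there. It follows that $\sigma(f)=\sigma$.
An adversary which answers 1 only at the last unread variable of each block
forces all $r\sigma$ reads. If $Z_R(f)=d$, then some tree of depth at most
$d$ accepts at least $\frac23\sigma^r$ sets of size $r$. By
Lemma~\ref{lem:search}(c), $(ed/r)^r\ge\frac23\sigma^r$, so $d\ge r\sigma/5$.
\end{proof}

The next family comes from the substitution construction of sunflower-free
families (see~\cite{AHS72}).

\begin{theorem}\label{thm:maj}
For every power of two $r\ge2$, there is a Boolean function $g$ with
$r(g)=r$, $\sigma(g)=2$, and $Z(g)\ge r+\frac r2\log r$.
\end{theorem}

\begin{proof}
Let $\F^0$ consist of one singleton. To form a member of $\F^{h+1}$, choose
two of three disjoint copies of $\F^h$ and take the union of one member of
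each. The members of $\F^h$ have size $2^h$, and by induction any two of
them intersect.

We claim that three members of $\F^h$ are equal if no element lies in
exactly two of them. This is trivial for $h=0$. For three such members of
$\F^{h+1}$, no copy is used by exactly two, since these two would intersect
there. The three copies are used six times in total, so two copies are used
by all three members. Induction in these copies proves the claim.
Thus there is no sunflower with three petals, while any two distinct members
form a sunflower.

Let $z_h=2^h(1+h/2)$. We construct an adversary whose answers always agree
with a member of $\F^h$, whose first 1 takes at least $2^h$ reads, and whose
$2^h$-th 1 takes at least $z_h$ reads. Only first reads of variables are
counted. The case $h=0$ is trivial. For $h+1$, run one adversary in each
copy. The first time that one of them would answer 1, answer 0 instead, and
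answer 0 in that copy from then on. That copy has received at least $2^h$
reads. The other two adversaries continue. The first 1 now takes at least
$2^{h+1}$ reads, and the last takes at least $2^h+2z_h=z_{h+1}$ reads.
\end{proof}

\section{Deterministic Trees}

In this section, we prove the bound $5r\sigma$. The search reads sets of
size $O(\sigma),O(2\sigma),O(4\sigma),\ldots$, and stops as soon as the ones
which it has obtained pay for the reads. We obtain these sets from a game.

Fix $r\ge1$. Asymptotic notation in this section refers to
$\sigma\to\infty$, and the implied bounds depend only on $r$. Put
\[
 L=\lfloor\log r\rfloor,\qquad P=\lceil6\sigma/5\rceil,\qquad
 \Delta=\lfloor\sigma/(40r)\rfloor,\qquad N=r(r^2\sigma+1)^r.
\]
Let $V$ be a set with $|V|\le N$. Let $\HH$ be a family of nonempty subsets
of $V$, each of size at most $r$, without $\sigma+1$ pairwise disjoint
members.

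Let $0\le i\le L$, let $C,X\subseteq V$, and let $\B$ be a family of subsets
of $V$. A set $E\subseteq V$ is an {\em extension} for $(i,C,\B,X)$ if
\[
 |E|<2^{i+1},\qquad E\cap X=\emptyset,\qquad
 C\cup E\text{ contains a member of }\B.
\]
Let $s_i(C,\B,X)$ be the largest $s\le\Delta$ for which there is a list of
$s$ pairwise disjoint extensions. The empty set may be repeated in the list.
This number is nondecreasing in $C$ and nonincreasing in $X$. Adding one
element to $X$ changes it by at most 1.

\subsection{A game of building petals}

Firstly, we fix a rule for picking a random set. Let $\Omega_i$ be the set of
distributions on $\{E\subseteq V:|E|<2^{i+1}\}$ under which each element of
$V$ lies in $E$ with probability at most $2/\Delta$. It is nonempty, compact
and convex. Put $\Lambda=100r(L+1)\ln(N+1)$. The {\em rule} for
$(i,C,\B,X)$ is the unique $\omega\in\Omega_i$ which maximizes
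\[
 \Phi(\omega)=\mathrm{Ent}(\omega)+
 \Lambda\Pr_{E\sim\omega}[E\text{ is an extension for }(i,C,\B,X)],
\]
where $\mathrm{Ent}$ is the entropy.

\begin{lemma}\label{lem:rule}
\begin{enumerate}
\item[(a)] If $s_i(C,\B,X)\ge\Delta/2$, then the rule picks an extension
with probability at least $1-\frac1{50(L+1)}$.
\item[(b)] The rules for $(i,C,\B,X)$ and $(i,C,\B,X')$ have total variation
distance at most $\sqrt{2\Lambda|X\triangle X'|/\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A uniformly random entry of a list of at least $\Delta/2$ disjoint
extensions has a distribution in $\Omega_i$ with $\Phi\ge\Lambda$. Every
distribution in $\Omega_i$ has entropy at most
$2r\ln(N+1)=\Lambda/(50(L+1))$. The statement follows.

(b) Let $\Phi,\Phi'$ be the two objectives, let $\omega,\omega'$ be their
maximizers, and let $\tau=\mathrm{TV}(\omega,\omega')$. By Pinsker's
inequality, the entropy of $(\omega+\omega')/2$ exceeds the average of the
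two entropies by at least $\tau^2/2$. Comparing each maximizer with this
midpoint gives $\Phi(\omega)-\Phi(\omega')\ge\tau^2$ and
$\Phi'(\omega')-\Phi'(\omega)\ge\tau^2$. On $\Omega_i$ we have
$|\Phi-\Phi'|\le2\Lambda|X\triangle X'|/\Delta$. Adding the two inequalities
proves (b).
\end{proof}

The game has $P$ players. Each player chooses a {\em plan}, which is a
sequence $(\B_1,\ldots,\B_{L+1})$ of families of subsets of $V$ with
$\B_{L+1}=\HH$. After this the players have no decisions to make.

They are divided into $R=10^4r^2(L+1)$ fixed groups of size at most
$\lceil P/R\rceil$. A {\em run} goes through the levels $i=0,\ldots,L$, and
each level has one round for each group. In such a round, each player of the
group independently picks a set by the rule for $(i,C,\B_{i+1},X)$. Here $C$
is the union of its own earlier picks, $\B_{i+1}$ comes from its own plan,
and $X$ is the union of all picks of earlier rounds.

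Let $U_i$ be the union of all picks of the levels $0,\ldots,i$. Then
\begin{equation}\label{eq:size}
 U_0\subseteq\cdots\subseteq U_L,\qquad |U_i|\le4\cdot2^iP,
\end{equation}
and one player picks fewer than $4r$ elements in total.

A player {\em wins} if the union of its picks contains a member of $\HH$,
and each of its picks is disjoint from the picks of the other players in the
same and in earlier rounds. Different winners hold disjoint members of
$\HH$. Hence every run has at most $\sigma$ winners.
The payoff of a player is its probability of winning.
A {\em profile} gives each player a distribution on plans, from which the
plans are drawn independently.

\begin{lemma}\label{lem:conc}
Let $\sigma$ be sufficiently large in terms of $r$. Let the profiles $\pi$
and $\pi'$ differ for at most one player. Fix $i$, $C$ and $\B$, and let
$s=s_i(C,\B,U_i)$. Then
\[
 \Pr_{\pi'}\bigl[\,|s-\Ex_\pi s|\ge\Delta/4\,\bigr]\le2e^{-\sqrt P}.
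\]
\end{lemma}

\begin{proof}
Let $G$ be any event with $\Pr_{\pi'}[G]\ge e^{-\sqrt P}$. We show that
\begin{equation}\label{eq:cond}
 |\Ex_{\pi'}[s\mid G]-\Ex_\pi s|=o(P).
\end{equation}
Since $\Delta=\Theta(P)$, neither of the events $s\ge\Ex_\pi s+\Delta/4$ and
$s\le\Ex_\pi s-\Delta/4$ can then be such a $G$, and the lemma follows.

A run consists of $(L+2)P$ items: the plans, which we count as round 0, and
then the picks in the order of the rounds. In the $\pi'$-run conditioned on
$G$, compare the law of each item, given the earlier items, with the law
which the unconditioned $\pi'$-run prescribes after the same items. By the
chain rule, the expected relative entropies sum to
$\ln(1/\Pr_{\pi'}[G])\le\sqrt P$. By Pinsker's inequality and the
Cauchy--Schwarz inequality, the expected total variation distances sum to
$O(P^{3/4})$.

Couple the conditioned $\pi'$-run with the $\pi$-run item by item, each time
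by a maximal coupling. A player {\em differs} once its plan or one of its
picks is different in the two runs. Let $\delta_j$ be the expected fraction
of the players who differ after round $j$. Then $\delta_0=O(P^{-1/4})$.
Suppose that $k$ players differ before round $j$. The two sets $X$ then
differ in at most $8rk$ elements, and every other player has the same plan
and the same $C$ in both runs. Lemma~\ref{lem:rule}(b), the triangle
inequality and Jensen's inequality give
\[
 \delta_j\le\delta_{j-1}+\sqrt{16r\Lambda P\delta_{j-1}/\Delta}+O(P^{-1/4}).
\]
We have $\Lambda=O(\log P)$, and the number $(L+1)R$ of rounds depends only
on $r$. By induction, $\delta_j=O(P^{-1/2^{j+2}}\log P)$. Thus the expected
number of players who differ at the end is $o(P)$. Each of them changes $s$
by at most $8r$, which proves~\eqref{eq:cond}.
\end{proof}

\subsection{The sets given by an equilibrium}

\begin{lemma}\label{lem:barrier}
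Let $\sigma$ be sufficiently large in terms of $r$. There are sets
$U_0,\ldots,U_L$ satisfying~\eqref{eq:size} and families
$\B_0,\ldots,\B_{L+1}$ with the following properties.
\begin{enumerate}
\item[(a)] $\B_{L+1}=\HH$, and the members of $\B_i$ have size less than $2^i$.
\item[(b)] If $i\le L$, $|C|<2^i$ and $C\notin\B_i$, then
$s_i(C,\B_{i+1},U_i)<\Delta$.
\item[(c)] $\B_0$ has no member.
\end{enumerate}
\end{lemma}

\begin{proof}
The game is finite. By Nash's theorem~\cite{Nas51}, there is a profile $\pi$
in which no player can raise its payoff by changing only its own
distribution. Put $\B_{L+1}=\HH$ and, for $i=L,\ldots,0$,
\[
 \B_i=\{C\subseteq V:\ |C|<2^i,\ \
        \Ex_\pi\,s_i(C,\B_{i+1},U_i)\ge3\Delta/4\}.
\]
These families are not random, and (a) holds. Call a run {\em typical} if
$s_i(C,\B_{i+1},U_i)$ differs from its expectation under $\pi$ by less than
$\Delta/4$, for all $i\le L$ and all $|C|<2^i$. There are at most
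$(L+1)(N+1)^r=P^{O(1)}$ such pairs $(i,C)$. By Lemma~\ref{lem:conc}, a run is
typical with probability $1-o(1)$, both under $\pi$ and after any one player
has changed its distribution. The sets $U_i$ of any typical run satisfy (b).

Suppose that (c) fails, so that $\emptyset\in\B_0$. Let an arbitrary player
change to the plan $(\B_1,\ldots,\B_{L+1})$. We show that it wins with
probability at least $0.9$.

Consider its pick at level $i$, and assume that its earlier picks were
extensions. Then its set $C$ contains a member $T$ of $\B_i$. Since
$X\subseteq U_i$, we have
\[
 s_i(C,\B_{i+1},X)\ge s_i(T,\B_{i+1},U_i).
\]
If the left side is less than $\Delta/2$, the run is not typical. Otherwise
Lemma~\ref{lem:rule}(a) applies. Summing over the levels, the probability
that some pick of this player is not an extension is at most $1/50+o(1)$.

The other players of its group pick at most $2rP/R$ elements in one round.
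Given the plans and the earlier rounds, their picks are independent of its
pick. A collision within the round therefore has probability at most
\[
 \frac{2rP}R\cdot\frac2\Delta=\frac{(192+o(1))r^2}R\le\frac1{50(L+1)}.
\]
If all its picks are extensions and there is no such collision, the player
wins. This has probability at least $0.96-o(1)\ge0.9$.

By the choice of $\pi$, every player wins with probability at least $0.9$
under $\pi$ itself. The expected number of winners is then at least
$0.9P>\sigma$, a contradiction.
\end{proof}

\subsection{The search}

\begin{lemma}\label{lem:phase}
Let $\sigma$ be sufficiently large in terms of $r$. There is a search which,
on every input $S\in\HH$, stops with some number $c\ge1$ of ones read and at
most $5\sigma c$ reads in total.
\end{lemma}

\begin{proof}
Take the sets and the families of Lemma~\ref{lem:barrier}. Let $C$ always
denote the set of ones read so far. The search has the stages
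$i=0,\ldots,L$. Stage $i$ reads $U_i$ and then does the following.
\begin{enumerate}
\item If $|C|\ge2^i$, stop the search.
\item If $s_i(C,\B_{i+1},U_i)=\Delta$, go to the next stage.
\item Read the union of a longest list of disjoint extensions for
$(i,C,\B_{i+1},U_i)$. If this reveals a new one, return to step 1. If not,
go to the next stage.
\end{enumerate}

Let $i\ge0$ be the least index such that $S$ contains a member $T$ of
$\B_{i+1}$. It exists since $S\in\B_{L+1}$. By its minimality and by
Lemma~\ref{lem:barrier}(c), no subset of $S$ belongs to $\B_i$. Suppose that
the search is in stage $i$ and $|C|<2^i$. Then $C\notin\B_i$, so step 3 is
carried out, and the empty set is not an extension. The set $T\setminus C$
is an extension, because $S\cap U_i\subseteq C$. It is therefore nonempty
and meets the union of the longest list. So step 3 reveals a new one.
Hence the search stops in stage $i$ at the latest.

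Suppose that it stops in stage $j$ with $c\ge2^j$ ones. The sets
$U_0\subseteq\cdots\subseteq U_j$ take at most $4Pc$ reads. Step 3 is carried
out at most $c+j\le2c$ times, with at most $2r\Delta$ reads each time.
The total is at most $(4P+4r\Delta)c\le(4.9\sigma+4)c\le5\sigma c$.
\end{proof}

\begin{theorem}\label{thm:det}
For every $r\ge1$ there is $\sigma_0(r)$ such that the following holds for
all $\sigma\ge\sigma_0(r)$. If $r(f)\le r$ and $\sigma(f)\le\sigma$, then
$Z(f)\le5r\sigma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic} and Lemma~\ref{lem:search}(c),
$|\F|\le(r^2\sigma+1)^r$. Thus the union of $\F$ has at most $N$ elements.
Let $C$ be the set of ones read so far. Apply Lemma~\ref{lem:phase} to
$\HH=\F_C$, with $V$ the union of $\HH$. Then update $C$ and repeat.
As long as the input $S\in\F$ has not been found, $S\setminus C$ belongs to
$\F_C$. Each application then gives new ones at a cost of at most $5\sigma$
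reads per one. So $S$ is found within $5r\sigma$ reads, and
Lemma~\ref{lem:search}(a) applies.
\end{proof}

The size of $\sigma_0(r)$ comes from the square root which is taken in each
of the $(L+1)R$ rounds in Lemma~\ref{lem:conc}.

\section{Randomized Trees}

In this section, we prove a bound which is useful already when $\sigma$ is a
polynomial in $r$. The proof is independent of the previous section, and all
implied constants are now absolute. Let $r\ge2$, and put
\begin{gather*}
 m=\lceil\log(3000r)\rceil,\qquad \theta=\frac1{mr^2},\qquad
 \eta=\frac\theta{1100r^2},\\
 \gamma=\frac\eta{100mr^3},\qquad
 A=30\max\Bigl\{m,\ \ln\frac2{\gamma\eta}\Bigr\}=O(\log r).
\end{gather*}

\subsection{Regular sets and disjoint sets}

Let $x$ assign a nonnegative weight $x(E)$ to each nonempty set $E$ of at
most $r$ variables. We write $|x|$ for the total weight, $x(v)$ for the
weight of the sets which contain $v$, and $x(u,v)$ for the weight of the sets
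which contain both $u$ and $v$. Here $u=v$ is allowed.
Assume that $x(v)\le1$ for all $v$.

Call $u$ and $v$ {\em adjacent} if $x(u,v)\ge\eta$. Let $\Gamma(Y)$ be the
set of variables adjacent to some element of $Y$. A variable is adjacent to
at most $r/\eta$ variables. Put $w(v)=x(v)$ if $x(v)\ge\eta$, and $w(v)=0$
otherwise. For a set $Y$, put $w(Y)=\sum_{v\in Y}w(v)$.

For $x(v)>0$, draw $m-1$ independent sets containing $v$, taking $E$ with
probability $x(E)/x(v)$. Let $\beta_v$ be the distribution of
$B=\Gamma(Y)$, where $Y$ is their union. Define the weights
$\beta=\gamma\sum_vx(v)\beta_v$, and call the sets $B$ with $\beta(B)>0$
{\em containers}. For every container $B$ and every variable $u$,
\begin{equation}\label{eq:beta}
 |B|\le\frac{mr^2}\eta
 \qquad\text{and}\qquad
 \sum_{B'\ni u}\beta(B')\le\gamma m\sum_{u'\in\Gamma(\{u\})}\sum_vx(v,u')
 \le\frac{\gamma mr^2}\eta=\frac1{100r}.
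\end{equation}
A set $E$ is {\em regular} if
\[
 \sum_B\beta(B)\bigl(e^{Aw(E\cap B)}-1\bigr)\le1.
\]

\begin{lemma}\label{lem:match}
If the regular sets have total weight $y$ under $x$, then there are at least
$y-|x|/50$ pairwise disjoint sets of positive weight.
\end{lemma}

\begin{proof}
Put $\varphi(z)=e^{15mz}$ for $z>1/15$, and $\varphi(z)=0$ otherwise. Since
$A\ge30m$, we have $\varphi(z)\le2e^{-A/30}(e^{Az}-1)$ for $z\ge0$. Thus every
regular $E$ satisfies
\begin{equation}\label{eq:tail}
 \sum_vx(v)\,\Ex_{B\sim\beta_v}\varphi(w(E\cap B))\le2e^{-A/30}/\gamma\le\eta.
\end{equation}

{\em The process.}
We run a process in continuous time $0\le t\le1$. The weights $x_t$ start
from $x$ on the regular sets and from 0 on the others. Let $h_t(Y)$ be the
$x_t$-weight of the sets which meet $Y$.
\begin{itemize}
\item Each set $E$ is picked at rate $x_t(E)$. When it is picked, all sets
which meet it get weight 0.
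\item Between events, $\frac d{dt}x_t(E)=h_t(E)x_t(E)$.
\item If $w(v)>0$ and $x_t(v)$ reaches $15w(v)$, all sets containing $v$ get
weight 0. If $u,v$ are not adjacent and $x_t(u,v)$ reaches $\theta$, all sets
containing both get weight 0. We call these events {\em cuts}.
\end{itemize}
The weights stay bounded, and a weight 0 stays 0. So there are finitely many
events, and the picked sets are pairwise disjoint. The growth of each weight
exactly compensates its expected loss through picks. Hence $\Ex|x_t|$ equals
$y$ minus the expected weight removed by cuts up to time $t$. The expected
number of picks is $\int_0^1\Ex|x_t|\,dt$. It suffices to show that cuts
remove expected weight at most $|x|/50$.

{\em Products of weights.}
Let $|E|\le r$ and $|Y|\le mr$. A set which meets both $E$ and $Y$ contains an
element of $E\cap\Gamma(Y)$, or a nonadjacent pair from $E\times Y$. By the
cuts, the $x_t$-weight of such sets is at most
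\[
 15w(E\cap\Gamma(Y))+\theta|E||Y|\le15w(E\cap\Gamma(Y))+1.
\]
Let $k\le m$, and let $E_1,\ldots,E_k$ be regular, not necessarily distinct.
The product $\prod_jx_t(E_j)$ grows at relative rate $\sum_jh_t(E_j)$, and
picks send it to 0 at rate $h_t(\bigcup_jE_j)$. The difference of these rates
is the sum over $j\ge2$ of the weight of the sets which meet both $E_j$ and
$E_1\cup\cdots\cup E_{j-1}$. It is at most
\[
 G=\sum_{j=2}^k\bigl(1+15w(E_j\cap\Gamma(E_1\cup\cdots\cup E_{j-1}))\bigr).
\]
Cuts only decrease the product, so $e^{(1-t)G}\prod_jx_t(E_j)$ is a
supermartingale. Sum it over all $k$-tuples of regular sets containing $u$
and $v$. The sum is at least $x_t(u,v)^k$, and the maximal inequality gives
\begin{equation}\label{eq:moment}
 \Pr\Bigl[\sup_tx_t(u,v)\ge a\Bigr]\le
 a^{-k}\sum_{\substack{E_1,\ldots,E_k\ni u,v\\ \text{regular}}}
 e^{G}\prod_jx(E_j).
\end{equation}

{\em Cuts at one variable.}
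Let $w(v)>0$, so that $w(v)=x(v)\ge\eta$. Use~\eqref{eq:moment} with $u=v$
and $k=m$. Put $z_j=w(E_j\cap\Gamma(\bigcup_{l\ne j}E_l))$. By the inequality
of arithmetic and geometric means,
$e^G\le e^m\cdot\frac1m\sum_je^{15mz_j}$. By symmetry and~\eqref{eq:tail}, the
sum in~\eqref{eq:moment} is at most
\[
 e^mw(v)^{m-1}\sum_{\substack{E\ni v\\ \text{regular}}}x(E)\,
 \Ex_{B\sim\beta_v}e^{15mw(E\cap B)}\le e^mw(v)^m(e^m+1).
\]
The cut at $v$ has probability at most $2(e^2/15)^m\le2^{1-m}$. The expected
weight removed by these cuts is at most
$\sum_v15w(v)2^{1-m}\le30r2^{-m}|x|\le|x|/100$.

{\em Cuts at a pair.}
Use~\eqref{eq:moment} with $k=2$ and $a=\theta$, together with
$e^{15z}\le e+\varphi(z)$. Each cut removes weight at most $\theta$. The
expected weight removed is therefore at most
\[
 \frac{e^2}\theta\sum_{u,v\text{ not adjacent}}x(u,v)^2+
 \frac{er}\theta\sum_{E\text{ regular}}x(E)\sum_{v\in E}\sum_{E'\ni v}
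 x(E')\,\varphi(w(E\cap\Gamma(E'))).
\]
The first sum is at most $\eta r^2|x|$. Since $\varphi$ is nondecreasing, the
sum over $v$ and $E'$ is at most the left side of~\eqref{eq:tail}. The whole
expression is at most $11\eta r^2|x|/\theta=|x|/100$.
\end{proof}

\subsection{Reusing one sample}

By Lemma~\ref{lem:match}, a link without many disjoint members has few
regular sets. We now give a search which makes the remaining part of the
input regular with high probability. That part must then be empty with high
probability.

Let $r(f)\le r$ and $\sigma(f)\le\sigma$, where $\sigma\ge1$. Let the input
$S$ have any given distribution on $\F$. Put
\[
 p=20\sigma,\qquad \varepsilon=\frac1{\ln(200r)}<\frac15,\qquad
 K=\frac{25A}\varepsilon=O(\log^2r).
\]
The search draws independent uniform numbers $\xi_v\in[0,1]$ once, one for
each variable. It keeps a {\em record} of only a part of what it knows.
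To {\em expose} a variable is to read it and write its value in the record.
Let $S'$ be the set of unexposed elements of $S$. For nonempty $E$, put
\[
 x(E)=p\cdot\Pr[S'=E\mid\text{the current record}],
\]
where the probability is over $S$ and all random choices of the search.
There are $100r$ steps, each of the following form.
\begin{enumerate}
\item While some $v$ has $x(v)>1/K$, expose the first such $v$ and update $x$.
Then define $w$ and $\beta$ from $x$ as in the previous subsection.
\item Read every $v$ with $\xi_v<Kw(v)$, without recording anything. Let $X$
be the set of those $v$ which lie in $S'$.
\item Put $W=1+\sum_B\beta(B)(e^{\varepsilon|X\cap B|}-1)$. With probability
$1/W$, {\em pass}. With probability
$\beta(B)(e^{\varepsilon|X\cap B|}-1)/W$, choose the container $B$ and expose
all its elements. Write the choice in the record.
\end{enumerate}
No variable needs to be read twice. Every chosen container meets $X$ and thus
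exposes a new one. So at most $r$ containers are chosen.

\begin{lemma}\label{lem:cost}
The expected number of reads is $O(r\sigma\log^3r+r^7\log^2r)$.
\end{lemma}

\begin{proof}
Given the record, each exposure in part 1 exposes a one with probability
more than $1/(Kp)$. The expected number of these exposures is at most $Kpr$.
By~\eqref{eq:beta}, part 3 reads at most $mr^3/\eta=O(r^7\log^2r)$ variables.

Part 2 reads at most $r$ elements of $S$. Given $S$ with $v\notin S$, the
record is independent of $\xi_v$. So the probability that $v\notin S$ and $v$
is read in part 2 is at most $K\,\Ex\max w(v)$, where the maximum is over the
steps. The successive values of $x(v)$ form a nonnegative supermartingale
which starts at $p\Pr[v\in S]$, and $w(v)\in\{0\}\cup[\eta,1]$. By the maximal
inequality,
\[
 \Ex\max w(v)\le\int_0^1\frac{p\Pr[v\in S]}{\max\{a,\eta\}}\,da
 =p\Pr[v\in S]\Bigl(1+\ln\frac1\eta\Bigr).
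\]
Summing over $v$, the expected cost of part 2 is $O(Kpr\log r)$.
\end{proof}

The next lemma is the reason for choosing the containers at random. The
record says little about the numbers $\xi_v$ of the unexposed ones, so the
old sample can serve in place of a fresh one.

\begin{lemma}\label{lem:regular}
There is a step $t$ such that, at the beginning of part 3 of step $t$, the
set $S'$ is regular with probability at least $0.97$.
\end{lemma}

\begin{proof}
Take a step $t$ in which a container is chosen with probability at most
$1/100$. Let $\rho$ denote the record at the end of step $t$.

Fix $S$ and $v\in S$. Let $\Pr^v$ refer to the experiment in which the same
search is run with $\xi_v$ replaced by 1, so that $v$ never belongs to $X$.
In this experiment, let $W_j^v$ be the value of $W$ in step $j$. Let $q_j$ be
the probability, given $S$, $\xi$ and the record so far, that step $j$ chooses
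a container which contains $v$. Put $Q=\sum_{j\le t}q_j$. Since
$(1-q)e^q\le1$, the product of $e^{q_1+\cdots+q_j}$ and the indicator that $v$
is unexposed after step $j$ is a supermartingale. Hence
\begin{equation}\label{eq:hazard}
 \Pr\nolimits^v[v\text{ is unexposed in }\rho,\ Q>1/\varepsilon\mid S]
 \le e^{-1/\varepsilon}=\frac1{200r}.
\end{equation}

Fix a record $\rho$ in which $v$ is unexposed. It determines $w$ and $\beta$
in all steps up to $t$. Given $S$ and $\xi$, its probability is the product
of the probabilities of its choices in part 3. The numerators are the same in
both experiments, since no chosen container contains $v$. For the
denominators, adding $v$ to $X$ increases $W_j^v$ by
\[
 (e^\varepsilon-1)\Bigl(q_jW_j^v+\sum_{B\ni v}\beta(B)\Bigr)
 \le2\varepsilon\Bigl(q_j+\frac1{100r}\Bigr)W_j^v,
\]
where we used~\eqref{eq:beta} and $W_j^v\ge1$. Therefore
\begin{equation}\label{eq:ratio}
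 e^{-2\varepsilon(Q+1)}\Pr\nolimits^v[\rho\mid S,\xi]\le
 \Pr[\rho\mid S,\xi]\le\Pr\nolimits^v[\rho\mid S,\xi].
\end{equation}
The two outer expressions do not depend on $\xi_v$.

Call $(S,\rho)$ {\em bad} if $\Pr^v[Q>1/\varepsilon\mid S,\rho]>1/2$ for some
$v\in S$ which is unexposed in $\rho$. By~\eqref{eq:hazard}, the upper bound
in~\eqref{eq:ratio} and a union bound over $v$, this has probability at most
$2r/(200r)=1/100$ in the real search. If $(S,\rho)$ is not bad, then Bayes'
rule and~\eqref{eq:ratio} give
\begin{equation}\label{eq:fresh}
 \Pr[\xi_v<a\mid S,\rho]\ge\tfrac12e^{-2-2\varepsilon}a\ge\frac a{25}
\end{equation}
for every unexposed $v\in S$ and every $a\in[0,1]$.

From now on, $S'$, $w$, $\beta$, $X$ and $W$ have their values at the
beginning of part 3 of step $t$. Let $\rho^-$ be the record at that moment,
and let $\alpha=\Pr[\text{pass}\mid S,\rho^-]$. The probability that
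$\alpha<1/2$ and the step passes is at most the probability that it does not
pass. So with probability at least $0.97$ the step passes, $\alpha\ge1/2$,
and $(S,\rho)$ is not bad. Fix such a pair $(S,\rho)$. Since a pass has
probability $1/W$, Bayes' rule gives
\[
 \Ex[W\mid S,\rho]=\frac{\Ex[W\cdot(1/W)\mid S,\rho^-]}\alpha\le2.
\]
All elements of $S'$ are still unexposed in $\rho$. By~\eqref{eq:fresh} with
$a=Kw(v)$, we have $\Ex[\varepsilon|X\cap B|\mid S,\rho]\ge Aw(S'\cap B)$ for
every $B$. Jensen's inequality now gives
\[
 1+\sum_B\beta(B)\bigl(e^{Aw(S'\cap B)}-1\bigr)\le\Ex[W\mid S,\rho]\le2.
\]
Thus $S'$ is regular.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $r\ge2$ and $\sigma\ge1$. If $r(f)\le r$ and $\sigma(f)\le\sigma$, then
\[
 Z_R(f)=O(r\sigma\log^3r+r^7\log^2r).
\]
\end{theorem}

\begin{proof}
Consider the moment in Lemma~\ref{lem:regular}, and let $C$ be the set of
exposed ones. The sets of positive weight under $x$ belong to $\F_C$, so at
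most $\sigma$ of them are pairwise disjoint. By Lemma~\ref{lem:match},
\[
 p\cdot\Pr[S'\text{ is nonempty and regular}\mid\text{the record}]
 \le\sigma+p/50=0.07p.
\]
By Lemma~\ref{lem:regular}, $S'$ is therefore empty with probability at
least $0.9$. Stop the search after ten times the bound of
Lemma~\ref{lem:cost}. By Markov's inequality, it still finds $S$ with
probability at least $0.8$. The distribution of $S$ was arbitrary, so
Lemma~\ref{lem:search}(b) applies.
\end{proof}

\section{Conclusions and Open Problems}

We studied the depth of zero-suppressed decision trees in terms of the size
$r$ of the accepted sets and the number $\sigma$ of petals of their
sunflowers. If $\sigma$ is sufficiently large in terms of $r$, the largest
possible depth lies between $r\sigma$ and $5r\sigma$. For randomized trees and
$\sigma\ge r^6$, it lies between $r\sigma/5$ and $O(r\sigma\log^3r)$.

We have not determined the depth for small $\sigma$. The following questions
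remain.
\begin{itemize}
\item Does $Z(f)=O(r\sigma)$ hold when $\sigma$ is at least a fixed
polynomial in $r$?
\item Is $Z(f)\le r\sigma(\log r)^{O(1)}$ for all $\sigma$? For $\sigma=2$,
our bounds are $\Omega(r\log r)$ and $O(r^2)$.
\item Does $Z_R(f)=O(r\sigma)$ hold for all $\sigma$? By
Lemma~\ref{lem:search}(c), this would imply the sunflower conjecture of
Erd\H{o}s and Rado. Theorem~\ref{thm:maj} shows that the corresponding
statement for deterministic trees is false.
\end{itemize}

\end{document}
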